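# A short convergence proof for quasi-Newton hard thresholding pursuit with sensing matrices of norm at most one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton hard thresholding pursuit (QNHTP) is an algorithm of Xie and Wang for recovering sparse signals from linear measurements. Their main theorem bounds its error under a condition on the restricted isometry constant $\delta_{3s}$. We prove this theorem, with its constants and its whole stepsize range, from three elementary inequalities and without quoting any lemma from compressed sensing. We assume that the sensing matrix has spectral norm at most one and that the initial vector is $s$-sparse. The original proof also relies on these assumptions, and we show that the theorem is false if either is omitted. Under the same two assumptions and with unit stepsize, our argument gives convergence as soon as $\delta_{2s}<1/2$, in place of $\delta_{3s}<0.295\ldots$.

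*2020 Mathematics Subject Classification.* Primary 94A12; Secondary 65F10, 15A29.

*Keywords.* Compressed sensing; hard thresholding pursuit; quasi-Newton direction; restricted isometry constant.

## 1. Introduction

The basic task of compressed sensing is to estimate a signal $\mathbf x\in\mathbb R^N$ with few significant entries from the data

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf A\in\mathbb R^{m\times N}$ has fewer rows than columns and $\mathbf e$ is noise. Hard thresholding methods alternate a descent step for $\|\mathbf y-\mathbf A\mathbf x\|_2^2$ with the operator $\mathcal H_s$, which keeps $s$ entries of largest modulus and erases the rest. With the gradient direction, this is the iterative hard thresholding algorithm of Blumensath and Davies [1]. Foucart's hard thresholding pursuit (HTP) [4] adds a least squares fit on the selected support, and succeeds when the restricted isometry constant (RIC) satisfies $\delta_{3s}<1/\sqrt3$.

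Several variants precondition the gradient. Qiu and Dogandžić [8] used the pseudo-inverse of $\mathbf A$. Jing, Zhou and Qi [5] avoided inversion by multiplying the gradient by $2\mathbf I-\mathbf A^T\mathbf A$, and Wang and Qu [11] combined a related direction with a pursuit step. Xie and Wang [12] then introduced QNHTP, which for a fixed stepsize $\mu>0$ reads

$$\mathbf u_k=\mathbf x_k+\mu(2\mathbf I-\mathbf A^T\mathbf A)\mathbf A^T(\mathbf y-\mathbf A\mathbf x_k), \tag{2a}$$

$$\mathbf x_{k+1}\in\arg\min\big\{\|\mathbf y-\mathbf A\mathbf v\|_2:\ \operatorname{supp}(\mathbf v)\subseteq\operatorname{supp}(\mathcal H_s(\mathbf u_k))\big\}. \tag{2b}$$

Their main result [12, Theorem 3.1] is a geometric error bound under a condition $\delta_{3s}<\varphi(\mu)$.

The only earlier proof of this result known to us is the original one, which rests on six lemmas. These are two RIC estimates from [4], a least squares estimate from [13], the golden ratio bound for $\mathcal H_s$ from [10, 14], and two further estimates for the quasi-Newton terms. The first four remain the standard tools for such algorithms; see the recent analysis of Meng and Zhao [6]. The last two assume $\|\mathbf A\|_2<1$, a restriction recorded in [12, Section 4] but absent from the statement of the theorem. The support count in that proof also requires $\mathbf x_0$ to be $s$-sparse.

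Assuming $\|\mathbf A\|_2\le1$ and an $s$-sparse $\mathbf x_0$, we obtain the following.

- We prove the theorem of [12] without any of the six lemmas. The error operator of the unit quasi-Newton step is the square $(\mathbf I-\mathbf A^T\mathbf A)^2$, which one application of the Cauchy–Schwarz inequality controls. One identity for an orthogonal projection handles the pursuit step. (See Theorem 3.1.)
- The same proof gives a weaker sufficient condition, involving only $\delta_{2s}$. For $\mu=1$ it is $\delta_{2s}<1/2$. (See Corollary 3.3.)

Neither assumption can be omitted from the theorem (see Remark 3.4).

Several ingredients have earlier sources. The comparison of supports in (10) is Foucart's argument [4]. The squaring identity is the classical one behind the Newton–Schulz iteration [9]. Writing a least squares residual in terms of the missed part of the signal is familiar from greedy methods [3]. One-sided isometry bounds are used in [1], and passing from a residual to an error through the lower bound is standard [1, 7]. The order $2s$ and the threshold $1/2$ occur in [8] for the pseudo-inverse iteration without pursuit; when $\mathbf A\mathbf A^T=\mathbf I$, the condition there is exactly $\delta_{2s}<1/2$.

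Section 2 fixes notation and proves the one lemma we need. Section 3 contains the theorem and compares the proofs, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. The set of vectors in $\mathbb R^N$ with at most $t$ nonzero entries is $\Sigma_t$. For $\Omega\subseteq\{1,\dots,N\}$ with complement $\overline\Omega$, the vector $\mathbf v_\Omega\in\mathbb R^N$ agrees with $\mathbf v$ on $\Omega$ and vanishes on $\overline\Omega$. Ties in $\mathcal H_s$ may be broken arbitrarily.

### 2.2. A technical lemma

**Definition 2.1** ([2]). *The RIC $\delta_t$ of $\mathbf A$ is the least $\delta\ge0$ for which*

$$(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2\qquad(\mathbf v\in\Sigma_t).$$

In particular, $\delta_t$ is nondecreasing in $t$.

**Lemma 2.2.** *Let $\|\mathbf A\|_2\le1$ and $\mathbf B=\mathbf I-\mathbf A^T\mathbf A$. Then $\|\mathbf B\|_2\le1$, and*

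$$\|(\mathbf B^2\mathbf h)_\Omega\|_2\le\delta_t\|\mathbf h\|_2\qquad\text{whenever }\mathbf h\in\Sigma_t\text{ and }|\Omega|\le t.$$

*Proof.* The symmetric matrix $\mathbf B$ has its eigenvalues in $[0,1]$. Hence $\|\mathbf B\|_2\le1$, and every $\mathbf v\in\Sigma_t$ satisfies

$$\|\mathbf B\mathbf v\|_2^2\le\langle\mathbf v,\mathbf B\mathbf v\rangle=\|\mathbf v\|_2^2-\|\mathbf A\mathbf v\|_2^2\le\delta_t\|\mathbf v\|_2^2.$$

Applying this to $\mathbf h$ and to $\mathbf v=(\mathbf B^2\mathbf h)_\Omega$ gives $\|\mathbf v\|_2^2=\langle\mathbf B\mathbf v,\mathbf B\mathbf h\rangle\le\delta_t\|\mathbf v\|_2\|\mathbf h\|_2$. □

## 3. Main results

Part (ii) below is [12, Theorem 3.1] with its two implicit assumptions written out. It follows from part (i) by comparing constants.

**Theorem 3.1.** *Let $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with arbitrary $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$, and let $S$ index $s$ entries of $\mathbf x$ of largest modulus. Assume $\|\mathbf A\|_2\le1$, and let $\{\mathbf x_k\}$ be generated by (2) with $\mu>0$ and $\mathbf x_0\in\Sigma_s$.*

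*(i) If $\delta_{2s}<1$, then for all $k\ge0$,*

$$\|\mathbf x_{k+1}-\mathbf x_S\|_2\le\rho_*\|\mathbf x_k-\mathbf x_S\|_2+c_*\|\mathbf A\mathbf x_{\overline S}+\mathbf e\|_2, \tag{3}$$

*where*

$$\rho_*=\frac{\sqrt2\,(|1-\mu|+\mu\delta_{2s})}{\sqrt{1-\delta_{2s}}},\qquad c_*=\frac{2\sqrt2\,\mu+1}{\sqrt{1-\delta_{2s}}}. \tag{4}$$

*(ii) If the number $\varphi(\mu)$ below is real and*

$$\delta_{3s}<\varphi(\mu)=\frac{\sqrt{(18-6\sqrt5)\mu^2+(12-4\sqrt5)\mu+8-4\sqrt5}-4\mu|1-\mu|}{8\mu^2+3-\sqrt5}, \tag{5}$$

*then for all $k\ge0$,*

$$\|\mathbf x_k-\mathbf x_S\|_2\le\rho^k\|\mathbf x_0-\mathbf x_S\|_2+\tau\|\mathbf A\mathbf x_{\overline S}+\mathbf e\|_2, \tag{6}$$

*where*

$$\rho=\frac{\sqrt5+1}{2}\cdot\frac{|1-\mu|+2\mu\delta_{3s}}{\sqrt{1-\delta_{2s}^2}}<1,\qquad
\tau=\frac{(\sqrt5+1)\mu\sqrt{1-\delta_{2s}}+\sqrt{1+\delta_s}}{(1-\delta_{2s})(1-\rho)}. \tag{7}$$

*Proof.* Put $\delta=\delta_{2s}$, $\mathbf z=\mathbf x_S$ and $\mathbf e'=\mathbf A\mathbf x_{\overline S}+\mathbf e$, so that $\mathbf y=\mathbf A\mathbf z+\mathbf e'$.

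(i) Fix $k$, and write $\mathbf u=\mathbf u_k$, $\mathbf w=\mathbf u-\mathbf z$ and $J=\operatorname{supp}(\mathcal H_s(\mathbf u))$.

*The pursuit step.* Let $\mathbf P$ be the orthogonal projection onto the span of the columns of $\mathbf A$ indexed by $J$. Then $\mathbf A\mathbf x_{k+1}=\mathbf P\mathbf y$ and $(\mathbf I-\mathbf P)\mathbf A\mathbf z_J=\mathbf 0$, so

$$\mathbf A(\mathbf x_{k+1}-\mathbf z)=\mathbf P\mathbf e'-(\mathbf I-\mathbf P)\mathbf A\mathbf z_{S\setminus J}. \tag{8}$$

The matrices $\mathbf P$, $\mathbf I-\mathbf P$ and $\mathbf A$ have norm at most one, and $\mathbf x_{k+1}-\mathbf z\in\Sigma_{2s}$. Thus

$$\sqrt{1-\delta}\,\|\mathbf x_{k+1}-\mathbf z\|_2\le\|\mathbf z_{S\setminus J}\|_2+\|\mathbf e'\|_2. \tag{9}$$

*The thresholding step.* The choice of $J$ gives $\|\mathbf u_S\|_2\le\|\mathbf u_J\|_2$. Cancelling the common entries and using that $\mathbf z$ vanishes off $S$, we get $\|\mathbf u_{S\setminus J}\|_2\le\|\mathbf u_{J\setminus S}\|_2=\|\mathbf w_{J\setminus S}\|_2$. Since $\mathbf z=\mathbf u-\mathbf w$,

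$$\|\mathbf z_{S\setminus J}\|_2\le\|\mathbf w_{J\setminus S}\|_2+\|\mathbf w_{S\setminus J}\|_2\le\sqrt2\,\|\mathbf w_{S\cup J}\|_2. \tag{10}$$

*The quasi-Newton step.* Let $\mathbf h=\mathbf x_k-\mathbf z\in\Sigma_{2s}$ and $\mathbf B=\mathbf I-\mathbf A^T\mathbf A$. By (2a),

$$\mathbf w=\mathbf h+\mu(\mathbf I+\mathbf B)\big(\mathbf A^T\mathbf e'-(\mathbf I-\mathbf B)\mathbf h\big)=(1-\mu)\mathbf h+\mu\mathbf B^2\mathbf h+\mu(\mathbf I+\mathbf B)\mathbf A^T\mathbf e'.$$

Lemma 2.2 with $t=2s$ therefore gives

$$\|\mathbf w_{S\cup J}\|_2\le(|1-\mu|+\mu\delta)\|\mathbf h\|_2+2\mu\|\mathbf e'\|_2. \tag{11}$$

Inequalities (9), (10) and (11) together give (3).

(ii) Let $\gamma=(\sqrt5+1)/2$, so that $\gamma^{-2}=(3-\sqrt5)/2$. By the quadratic formula, $\varphi(\mu)$ is the larger root of

$$q(t)=(|1-\mu|+2\mu t)^2-\gamma^{-2}(1-t^2).$$

As $q$ is strictly increasing on $[0,\infty)$, condition (5) gives $q(\delta_{3s})<0$. Hence $\delta\le\delta_{3s}<1$ and $\rho<1$. Since $|1-\mu|+\mu\ge1$,

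$$\min\{1,2\delta\}\le|1-\mu|+2\mu\delta\le\rho/\gamma<1/\gamma.$$

So $2\delta<1/\gamma$, and $2(1+\delta)<2+1/\gamma=\gamma^2$. It follows that

$$\rho_*=\sqrt{2(1+\delta)}\,\frac{|1-\mu|+\mu\delta}{\sqrt{1-\delta^2}}\le\rho,\qquad
c_*\le\frac{2\gamma\mu}{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta_s}}{1-\delta}=(1-\rho)\tau.$$

Now (6) follows from (3) by induction on $k$. □

**Remark 3.2.** The proof is shorter than its predecessors for three reasons.

First, [12] expands $\mathbf w$ into five terms and estimates each separately. Keeping $\mathbf B^2$ intact replaces four RIC lemmas by Lemma 2.2. It also lets one factor $\mathbf B$ act on each of two $2s$-sparse vectors, so no set of size $3s$ arises.

Second, as in [4], only the missed part $\mathbf z_{S\setminus J}$ is estimated. The golden ratio bound for $\|\mathcal H_s(\mathbf u)-\mathbf z\|_2$ is therefore not needed.

Third, a direct adaptation of the HTP proof in [4] would still treat the pursuit step through the normal equations, two RIC lemmas and a quadratic inequality for the error. When $\|\mathbf A\|_2\le1$, taking norms in (8) replaces all of this.

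Our route also avoids a gap in the proof of [12, Lemma 2.7]. That proof replaces $\mathbf A\mathbf A^T$ by $\mathbf A_S\mathbf A_S^T$, where $\mathbf A_S$ is a column submatrix, and bounds $\|\mathbf I-\mathbf A_S\mathbf A_S^T\|_2$ by an RIC. This norm equals one when $|S|<m$.

Keeping the constants of part (i) gives a stronger guarantee.

**Corollary 3.3.** *In the setting of Theorem 3.1, with $\|\mathbf A\|_2\le1$ and $\mathbf x_0\in\Sigma_s$, suppose that*

$$2(|1-\mu|+\mu\delta_{2s})^2+\delta_{2s}<1. \tag{12}$$

*For $\mu=1$ this means $\delta_{2s}<1/2$. Then $\rho_*<1$, and (6) holds with $\rho_*$ and $c_*/(1-\rho_*)$ in place of $\rho$ and $\tau$. If moreover $\mathbf e=\mathbf 0$ and $\mathbf 0\ne\mathbf x\in\Sigma_s$, then $\mathbf x_k=\mathbf x$ for every $k\ge1$ such that*

$$\rho_*^k\|\mathbf x_0-\mathbf x\|_2<\eta,$$

*where $\eta$ is the smallest modulus of a nonzero entry of $\mathbf x$.*

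*Proof.* Condition (12) says that $\delta_{2s}<1$ and $\rho_*<1$. For $\mu=1$ it factors as $(2\delta_{2s}-1)(\delta_{2s}+1)<0$. Iterating (3) gives the error bound.

In the noiseless sparse case, $\|\mathbf x_k-\mathbf x\|_2<\eta$ forces $\operatorname{supp}(\mathbf x)\subseteq\operatorname{supp}(\mathbf x_k)$. Then $\mathbf x$ is feasible, with zero residual, in the least squares problem defining $\mathbf x_k$. Hence $\mathbf A\mathbf x_k=\mathbf A\mathbf x$, and $\delta_{2s}<1$ gives $\mathbf x_k=\mathbf x$. □

**Remark 3.4.** Neither standing assumption can be deleted from Theorem 3.1(ii). In both examples below, $s=\mu=1$, $\mathbf e=\mathbf 0$ and $\mathbf x=(1,0,\dots,0)^T$. Note that $\varphi(1)>0.29$.

(a) *The norm assumption.* Let $\mathbf A=[\,\mathbf I\ \ \mathbf H\,]$, where $\mathbf H$ is a $64\times64$ Hadamard matrix scaled to have entries $\pm1/8$. The columns of $\mathbf A$ are unit vectors whose pairwise inner products have modulus at most $1/8$. Gershgorin's theorem gives $\delta_3\le1/4$, so (5) holds. However, $\mathbf A\mathbf A^T=2\mathbf I$, and thus

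$$(2\mathbf I-\mathbf A^T\mathbf A)\mathbf A^T=\mathbf 0.$$

Starting from $\mathbf x_0=\mathbf 0$, every iterate is zero, and (6) fails for $k\ge1$.

(b) *The sparse start.* Let $N=400$, and let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. Take $\mathbf A=\sqrt{1-1/N}\,\mathbf U$, where the rows of $\mathbf U$ form an orthonormal basis of $\mathbf 1^\perp$. Then $\|\mathbf A\|_2<1$, and for $\mathbf v\in\Sigma_3$,

$$\|\mathbf A\mathbf v\|_2^2=\Big(1-\frac1N\Big)\Big(\|\mathbf v\|_2^2-\frac{\langle\mathbf 1,\mathbf v\rangle^2}{N}\Big)\ge\Big(1-\frac4N\Big)\|\mathbf v\|_2^2.$$

So $\delta_3\le0.01$ and $\rho<0.04$. For $\mathbf x_0=\mathbf x-\mathbf 1$ we have $\mathbf A\mathbf x_0=\mathbf y$. Hence $\mathbf u_0=\mathbf x_0$, whose first entry is zero. The first entry of $\mathbf x_1$ is then zero as well, and

$$\|\mathbf x_1-\mathbf x\|_2\ge1>20\rho=\rho\|\mathbf x_0-\mathbf x\|_2,$$

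contrary to (6).

The second assumption is mild: $\mathbf x_1$ is always $s$-sparse, so for an arbitrary start the theorem applies from $\mathbf x_1$ onward. The first is a real restriction, here as in [12], because it implies $N(1-\delta_1)\le\operatorname{tr}(\mathbf A^T\mathbf A)\le m$.

## 4. Conclusion

For $\|\mathbf A\|_2\le1$ and an $s$-sparse initial vector, the convergence theorem for QNHTP follows from one inequality for each of the algorithm's three operations. These inequalities yield the constants of Xie and Wang for every stepsize covered by their theorem, and they relax the condition at unit stepsize to $\delta_{2s}<1/2$. Strongly undersampled problems lie outside both analyses. Remark 3.4(a) shows that, once the norm assumption is dropped, condition (5) alone does not ensure recovery.
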